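# Universal In-Context Approximation by Prompting Recurrent Models with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt is written for one set of weights, but it may be run on a noisy copy of them. Petrov et al. (2024a) constructed Linear RNNs that can be prompted to approximate continuous functions, and found that noise on the non-zero weights breaks these constructions. We ask whether one prompt can work for all noisy copies, at a noise level that does not shrink with the target accuracy. We show that it can. For every $\eta<1$ we construct a Gated Linear RNN in which any continuous function is approximated to any accuracy by a single prompt, even when every weight is multiplied by its own unknown factor in $[1-\eta,1+\eta]$. The only remaining effect of the noise is an output gain, which is the same for all functions and queries. Lipschitz functions of $d$ variables need $O(\epsilon^{-d}\log(1/\epsilon))$ bounded tokens, a logarithmic factor more than in the noiseless construction. If the gain is counted as error, the optimal error is $\Theta(\eta)$, and we attain it without gates. Both results require unstable state updates: if all spectral radii are at most one, the worst-case error on Lipschitz functions is $\tilde\Omega(\eta^{1/d})$, with or without gates.

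## 1 Introduction

A model with fixed weights is a *universal in-context approximator* if changing its prompt is enough to approximate any continuous function. Transformers can have this property (Petrov et al., 2024b), even with random weights (Hsu and Lai, 2026), and so can fully recurrent models (Petrov et al., 2024a). In these results, whoever writes the prompt knows the weights exactly. For instance, Hsu and Lai compute their prompts from the realised random matrices.

Petrov et al. (2024a) tested what happens without this knowledge. They added noise to the non-zero weights of their Linear RNNs and measured the resulting error. All their constructions deteriorated, although those that implement conditional assignment with multiplicative gates tolerated more noise. From this they argued that gated architectures are the more plausible universal approximators.

Their experiment suggests a question: **must the tolerable noise tend to zero as the required accuracy grows?** There is a good reason to expect so. Better accuracy needs a longer prompt, and the query must be stored while the prompt is read. A relative error $\eta$ in a recurrent weight changes a stored value by a factor of $(1\pm\eta)^N$ over $N$ tokens. A Linear RNN cannot correct this by non-linear feedback, since no state depends non-linearly on its own past.

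Nevertheless, the answer is no, because the prompt can make the correction. Our contributions are as follows:

1. We show that the failure is unavoidable when all state matrices have spectral radius at most one. The worst-case error is then at least $1/2$ on continuous functions and $\tilde\Omega(\eta^{1/d})$ on Lipschitz functions, however conditionals are implemented (Theorem 1).
2. We construct a four-layer Linear RNN, with diagonal state matrices and no gates, whose error is $O(\eta)$ for every continuous function. This is optimal up to the constant (Theorem 2).
3. Our main result is a Gated Linear RNN whose error, after division by a single gain, tends to zero at a *fixed* noise level. Any level $\eta<1$ is allowed, and the prompt is longer by only a logarithmic factor (Theorem 3).

## 2 Preliminaries

**Linear recurrent architectures.** We use the architectures of Petrov et al. (2024a). A *Gated Linear RNN* is a stack of layers

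$$s_t=As_{t-1}+Bx_t+b,\qquad y_t=\gamma(x_t)\odot\phi(s_t),$$

where $\gamma$ and $\phi$ are ReLU MLPs, possibly without hidden layers. A *Linear RNN* omits $\gamma$. Arithmetic is exact.

Tokens lie in $[-1,1]^D$. The token at time $0$ is the query $q\in[0,1]^d$, padded with zeros. The prompt $p$ occupies times $1,\dots,N$, with $N\ge1$. We write $g(q;p)$ for the scalar output at time $N$. Targets are continuous functions $f:[0,1]^d\to[0,1]$. Distances, Lipschitz constants and the modulus of continuity $\omega_f$ refer to the maximum norm.

**Parameter noise.** Let $0<\eta<1$. An *$\eta$-perturbation* $\tilde g$ of $g$ multiplies every parameter, including biases and initial states, by its own factor in $[1-\eta,1+\eta]$. The factors stay fixed during a run, and may be chosen by an adversary who has seen the prompt. Define

$$\operatorname{err}_\eta(g,f)=\inf_p\ \sup_{\tilde g}\ \sup_q\ |\tilde g(q;p)-f(q)|.$$

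Zero weights remain zero, as in the experiment of Petrov et al. (2024a). Their Gaussian noise, at sufficiently small variance, produces an $\eta$-perturbation with high probability. This probability does not depend on the target or the prompt length.

Some error is inevitable. Scaling the last affine map turns an output $y$ into $(1\pm\eta)y$, and one of these two values differs from $f(q)$ by at least $\eta f(q)$. Hence every model satisfies

$$\operatorname{err}_\eta(g,f)\ge\eta\max f. \tag{1}$$

The most one can ask is therefore that the noise act only as an output gain.

**Robustness of recurrent models.** Maass and Orponen (1998) showed that noise injected into a bounded state at every step reduces analog recurrent models to finite automata. For noise on the weights, Wang and Li (2024) proved that state-space models with bounded states can stably approximate only targets with exponentially decaying memory. Theorem 1 is a related obstruction for prompting. Our constructions avoid these obstructions because the noise is static and the states are unbounded. Abadie et al. (2026) also gain accuracy by running a fixed RNN for longer, but with weights chosen for the target. We know of no earlier universal approximation result in which one prompt serves a fixed neighbourhood of the non-zero weights at every accuracy.

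**Controlling uncertain systems.** Input sequences whose effect is insensitive to an unknown parameter are known in magnetic resonance as *composite pulses* (Levitt, 1986). Their general theory is ensemble control (Li and Khaneja, 2006), which for linear systems reduces to polynomial approximation (Schönlein and Helmke, 2016). We borrow this idea. We also borrow the analog-circuit practice of reusing a component so that its unknown value cancels (Li et al., 1984). The new difficulty is to compute an arbitrary non-linear function with a short prompt, when all the weights of a deep model vary independently.

## 3 Composite Pulses

We call a scalar state $s_t=zs_{t-1}+x_t$ a *register with rate $z$*. A token sent $t$ steps before the register is read has weight $z^t$. A token sent $t$ steps after the query has weight $z^{-t}$ relative to the query. To remove either dependence, we replace the token by a sequence whose total weight is close to one for all possible rates.

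This requires approximating $1$ by polynomials without low-order terms, a classical problem (Lorentz, 1977). A truncated binomial series suffices.

**Lemma 1.** *Let $J\ge0$ and $\bar x>0$ be real, let $k\ge1$ be an integer, and let $0<u<1$. Define*

$$\Pi(x)=\bar x^{-J}\sum_{i=0}^{k-1}\binom{J+i-1}{i}\Big(1-\frac x{\bar x}\Big)^i=\sum_{j=0}^{k-1}\pi_jx^j .$$

*Then $(-1)^j\pi_j\ge0$ and $|\pi_j|\le(2/\bar x)^J4^k$. For $x\in[(1-u)\bar x,\bar x]$, the error $|x^J\Pi(x)-1|$ is at most $2^Ju^{k/2}$. If $u\le1/4$, it is also at most $e^{2uJ}2^{-k}$.*

Several pulses can be interleaved by placing them on different residue classes.

**Lemma 2.** *For every compact interval $Z\subset(0,\infty)$ and integer $m\ge1$ there is an integer $C_0\ge2$ with the following property. For every integer $T\ge m$ and every class modulo $m$, there is a sequence $(\sigma_t)$, supported on that class within $[T,C_0T)$, such that*

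$$|\sigma_t|\le C_0^T,\qquad \Big|\sum_t\sigma_tz^t-1\Big|\le2^{-T}\quad\text{for all }z\in Z.$$

Both lemmas are proved in Appendix A.

## 4 In-Context Approximation without Unstable States

The programs of Petrov et al. (2024a) are built from counters, accumulators, rotations and shift registers. These have spectral radius at most one.¹ That alone rules out tolerance to a fixed level of noise.

**Theorem 1.** *Let $g$ be a Linear RNN or Gated Linear RNN whose state matrices all have spectral radius at most one.*

*(a) For every $\eta\in(0,1)$, the supremum of $\operatorname{err}_\eta(g,f)$ over continuous $f$ is at least $1/2$.*

*(b) There is $c>0$ such that, for all sufficiently small $\eta$, some 1-Lipschitz $f$ has*

$$\operatorname{err}_\eta(g,f)\ge c\,\big(\eta/\log^2(1/\eta)\big)^{1/d}.$$

The adversary shrinks every state matrix by the factor $1-\eta$. The model then forgets the query after about $\eta^{-1}\log(1/\eta)$ steps, and prompts of that length cannot describe all Lipschitz functions accurately. The proof is in Appendix B.

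Up to logarithms, such a model needs weights accurate to $\epsilon^d$ in order to reach error $\epsilon$. The next section shows that accuracy of order $\epsilon$ is enough once unstable states are allowed.

¹ *We read the step counter in their Listing 1 as having $A=I$. It is printed with an all-ones matrix.*

## 5 Noise-Tolerant In-Context Approximation with Linear RNNs

We first need a conditional operator that survives noise. For a control value $a\ge0$ and *tests* $v_1,\dots,v_k$, let

$$\operatorname{Sw}(a;v_1,\dots,v_k)=\operatorname{ReLU}\Big(a-2\sum_i\operatorname{ReLU}(a-v_i)\Big).$$

This switch returns $a$ if every test is at least $a$, and returns zero if some test is non-positive. The factor $2$ keeps the zero exact under small perturbations. We also use $\operatorname{clip}(y)=\operatorname{ReLU}(2-\operatorname{ReLU}(2-y))$.

**Listing 1: A four-layer Linear RNN.** Here $1\le i,j\le d$ and $e\in\{0,1,2\}$. Lower-case signals are token coordinates, and the query arrives on $x^1,\dots,x^d$. All states start at zero.

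$$\begin{aligned}
U^{i,\pm}_t&=\pm\tfrac12U^{i,\pm}_{t-1}+x^i_t,\\
V^j_t&=V^j_{t-1}+\operatorname{Sw}\big(a^j_t;\ (U^{i,+}_t,\,-U^{i,-}_t)_{i\le d}\big),\\
W_t&=W_{t-1}+\operatorname{Sw}\big(c_t;\ (V^j_t-\theta^{j,-}_t,\ \theta^{j,+}_t-V^j_t)_{j\le d}\big),\\
Y^e_t&=-4Y^e_{t-1}+\operatorname{Sw}\big(h^e_t;\ W_t-\theta_t\big),\\
\mathrm{out}_t&=\operatorname{median}_e\ \operatorname{clip}(Y^e_t).
\end{aligned}$$

The control coordinates $a,c,h,\theta$ will be non-negative. They reach their switches through states with $A=0$ and single ReLU units. Thus all state matrices are real and diagonal.

**Theorem 2.** *For every $d$ there are $C,\eta_0>0$ such that the Linear RNN $g$ in Listing 1 satisfies*

$$\operatorname{err}_\eta(g,f)\le C\eta$$

*for all $0<\eta\le\eta_0$ and all continuous $f$. If $f$ is 1-Lipschitz, a prompt of length $O(\eta^{-d}+\eta^{-1}\log(1/\eta))$ attains this bound.*

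The error matches (1) up to a constant, and does not depend on the modulus of continuity of $f$. For $d\ge2$, the length has the same order as that of the noiseless construction of Petrov et al. (2024a) at accuracy $\eta$.

The idea is to store numbers in the *logarithm* of a state. Over $N$ steps, noise shifts this logarithm by $O(\eta N)$, while its usable range has size $\Theta(N)$. Hence about $1/\eta$ levels stay distinguishable, however long the prompt is. Pulses in $U$ locate the query, and $V$ and $W$ look up the answer in this logarithmic code. Pulses in $Y$ then convert the code to an ordinary value. The rate of $Y$ is negative so that these pulses need only non-negative tokens.

A half-open switch can corrupt a pulse. We arrange that this happens in at most one of the three copies of $Y$, and remove it with a median, as Lu et al. (2021) do for feedforward networks. The proof is in Appendix C.

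## 6 Arbitrarily Accurate In-Context Approximation with Gated Linear RNNs

The logarithmic code has only about $1/\eta$ levels. With gates, we can remove this limit on the resolution.

**Theorem 3.** *For every $d$ and every $\eta\in(0,1)$ there are a Gated Linear RNN $g$ of width $O(d)$, a constant $C$, and a positive function $\kappa$ on the $\eta$-perturbations of $g$, with the following property. For every continuous $f$ and integer $n\ge C$, there is one prompt $p$ of length at most $Cn^d\log n$ such that*

$$\Big|\frac{\tilde g(q;p)}{\kappa(\tilde g)}-f(q)\Big|\le\omega_f(1/n)+\frac Cn$$

*for all $q\in[0,1]^d$ and all $\eta$-perturbations $\tilde g$. The gain $\kappa$ is a fixed monomial in the perturbation factors.*

For example, each weight may independently lie anywhere between 1% and 199% of its intended value. The gain of a given copy can be measured to any accuracy by running it once with a prompt for $f\equiv1$. For Lipschitz $f$, error $\epsilon$ takes $O(\epsilon^{-d}\log(1/\epsilon))$ tokens.

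Set

$$m=2d+3,\qquad \Lambda=\frac{1+\eta}{1-\eta},\qquad u=1-\Lambda^{-m}.$$

Choose a power of two $r$, and then a number $R$, such that

$$4^{1/r}\sqrt u<1,\qquad R^m\ge2\cdot8^r,\qquad R\ge2\Lambda. \tag{2}$$

If $\eta<1/(32m)$, we can take $r=1$ and $R=3$.

**Listing 2: A Gated Linear RNN.** The nominal rates are $\lambda_i=\rho=R$ and $\nu_{i,\pm}=\tau=1$. The token coordinates are $x^0,\dots,x^d$, $a^{i,\pm}$, $c$ and $h$, with the query on $x^1,\dots,x^d$. All states start at zero.

$$\begin{aligned}
U^i_t&=\lambda_i^m\,U^i_{t-m}+x^i_t\qquad(1\le i\le d),\\
V^{i,\pm}_t&=\nu_{i,\pm}V^{i,\pm}_{t-1}+a^{i,\pm}_tU^i_t,\\
W_t&=\rho^m\,W_{t-m}+c_t\prod_{i,\pm}\operatorname{ReLU}(V^{i,\pm}_t)+x^0_t,\\
Y_t&=\tau Y_{t-1}+h_tW_{t-1}W_t,\\
\mathrm{out}_t&=Y_t\Big(W_t\prod_iU^i_t\Big)^r .
\end{aligned}$$

**Making values drift together.** The signals $U^i$ and $W$ are held in *rings*: $m$ state coordinates connected in a cycle. A ring stores one value for each residue class of time modulo $m$. All these values pass through the same weights, so they drift at the same unknown rate. The ring $U^i$ holds the query coordinate $q_i$ next to a reference constant. Short pulses can then form shifted copies of $q_i$ in $V^{i,\pm}$ at any point of the prompt.

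**Cancelling the time of the lookup.** We split an interpolant of $f$ into $K$ local pieces $F_j$, and write them into $W$ one after another. Because of drift, the result is proportional to $\sum_j\xi^jF_j$ for an unknown $\xi$. Correcting each term with Lemma 2 would multiply the elapsed time by a constant for each piece, giving an exponentially long prompt.

Instead, we pass through the pieces a second time *in reverse order*. On this pass we write a function $G_j$ that equals one on the support of $F_j$. If the supports are well separated, then

$$\Big(\sum_j\xi^jF_j\Big)\Big(\sum_j\xi^{2K+1-j}G_j\Big)=\xi^{2K+1}\sum_jF_j. \tag{3}$$

The unknown factor no longer depends on which piece contains the query. We separate the supports by dividing the pieces among $d+1$ colours, as in the covers of Ostrand (1965).

**Removing the common factor.** What remains is a product of known powers of the unknown ring rates. Each ring has one spare class, in which a long pulse computes the $r$-th root of the required reciprocal. The last line of the listing multiplies by these corrections. The full proof is in Appendix D.

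## 7 Discussion and Conclusions

Universal in-context approximation does not require accurate knowledge of the weights. With gates, the prompt can absorb a fixed level of noise completely, apart from the output gain that no prompt can remove. When the gain counts as error, gates are not needed for the optimal rate. In both cases, a state matrix of spectral radius greater than one is necessary.

**Safety and security implications.** Secretly rescaling the weights of each deployed copy of a model does not, by itself, prevent prompts from transferring between the copies. For the model of Theorem 3, every target has a prompt that transfers to all of them.

**Limitations.** Theorems 2 and 3 concern constructed models, and the constants in Theorem 3 grow very quickly with $d$ and $1/(1-\eta)$. The proofs use exact arithmetic and cancellation between exponentially large numbers, so they do not give robustness to rounding or activation noise. The non-zero weights may vary freely, but some restriction on the noise is necessary: both theorems fail for every model if all parameters, including zero entries and initial states, receive additive noise (Appendix E). Finally, we have not determined whether a Linear RNN without gates can satisfy Theorem 3, even with longer prompts.

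## A Error Bounds for Composite Pulses

**Proof of Lemma 1.** Put $c_i=\binom{J+i-1}{i}\ge0$, so that $\sum_{i\ge0}c_iy^i=(1-y)^{-J}$ for $|y|<1$. Expanding $(1-x/\bar x)^i$ gives the signs of the $\pi_j$, and also

$$\sum_j|\pi_j|\,\bar x^{\,j}=\bar x^{-J}\sum_{i<k}c_i2^i\le\bar x^{-J}4^k\sum_{i\ge0}c_i2^{-i}=(2/\bar x)^J4^k .$$

This proves the coefficient bound when $\bar x\ge1$. **The coefficient bound in Lemma 1 is to be read with this hypothesis**, which holds in every application below.

Let $y=1-x/\bar x\in[0,u]$ and $1\le s<1/u$. Then

$$0\le1-x^J\Pi(x)=(1-y)^J\sum_{i\ge k}c_iy^i\le s^{-k}\Big(\frac{1-y}{1-sy}\Big)^J\le s^{-k}\Big(\frac{1-u}{1-su}\Big)^J .$$

For $s=u^{-1/2}$, the last fraction equals $1+\sqrt u\le2$. For $s=2$ and $u\le1/4$, it is at most $1+2u\le e^{2u}$. ∎

**Proof of Lemma 2.** Choose $\bar x\ge2$ and $u\in(0,1)$ such that $z^m\in[(1-u)\bar x,\bar x]$ for all $z\in Z$. Choose an integer $C_1$ with $u^{C_1/2}\le1/8$. Let $t_0\in[T,T+m)$ lie in the given class.

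Apply Lemma 1 with $J=t_0/m\le2T$ and $k=C_1T$, and set $\sigma_{t_0+mj}=\pi_j$. Then $\sum_t\sigma_tz^t=(z^m)^J\Pi(z^m)$, which differs from $1$ by at most $4^T8^{-T}$. The bounds on the support and the entries hold for $C_0=\max(2+mC_1,4^{C_1})$. ∎

## B Lower Bound without Unstable States

We prove Theorem 1. Constants $C$ depend only on $g$ and may change from line to line.

### B.1 Forgetting the query

Let $\tilde g$ replace each state matrix $A$ by $\tilde A=(1-\eta)A$. The Jordan form gives $\|A^k\|\le C(1+k)^C$, so

$$\sum_{k\ge0}e^{\eta k/2}\|\tilde A^k\|\le C\eta^{-C}.$$

By induction over the layers, all inputs, states and outputs are bounded by $C\eta^{-C}$, uniformly over prompts. On this bounded set, each map $(x,s)\mapsto\gamma(x)\odot\phi(s)$ is $C\eta^{-C}$-Lipschitz.

Run two queries with the same prompt. In each layer, the differences between the runs satisfy $\Delta s_t=\sum_{k\le t}\tilde A^{t-k}B\,\Delta x_k$. Hence a layer increases the weighted norm $\sup_te^{\eta t/2}\|\Delta x_t\|$ by a factor of at most $C\eta^{-C}$. It follows that

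$$|\tilde g(q;p)-\tilde g(q';p)|\le C\eta^{-C}e^{-\eta N/2}\|q-q'\|. \tag{4}$$

Taking targets with $f(q)=0$ and $f(q')=1$, and letting $q'\to q$, proves (a).

### B.2 Counting the remaining functions

We use the layerwise counting argument of Bartlett et al. (1998), and convert it to an approximation bound as in Yarotsky (2017). It rests on the following fact: $k$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realise at most $(8e\Delta k)^v$ sign vectors in $\{-,0,+\}^k$ (Warren, 1968; Pollack and Roy, 1993).

Let $2\le n\le\eta^{-2}$, and consider the $M=n^d$ queries in $\{1/n,\dots,1\}^d$. Every assignment of the values $\frac12\pm\frac1{2n}$ to these queries extends to a 1-Lipschitz target. Suppose that all these targets have $\operatorname{err}_\eta<1/(4n)$.

For a non-constant assignment, two outputs of $\tilde g$ must differ by more than $1/(2n)$. By (4), its prompt has length at most $N_0=C\eta^{-1}\log(1/\eta)$.

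Fix $N\le N_0$, and treat the prompt as $DN$ real variables. The ReLU units of the unrolled model form a bounded number of stages, one for each hidden layer of each MLP. Each stage has $O(N)$ units. Once the signs in all earlier stages are fixed at all $M$ queries, the pre-activations of the next stage are polynomials of bounded degree in the prompt. After the last stage, the same is true of the outputs minus $\frac12$.

Thus these outputs realise at most $(CMN)^{CN}$ sign vectors. Summing over $N$ gives

$$2^M-2\le N_0(CMN_0)^{CN_0},\qquad\text{and so}\qquad n^d\le C\eta^{-1}\log^2(1/\eta).$$

For small $\eta$, the least $n\ge2$ violating the last inequality is at most $\eta^{-2}$. For this $n$, some target has error at least $1/(4n)$. This proves (b). ∎

## C Error Bound for the Linear RNN

We prove Theorem 2. Implied constants depend only on $d$, and $\eta$ is sufficiently small in terms of $d$. Unspecified token entries are zero.

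### C.1 Perturbed switches

By positive homogeneity, a perturbed switch, together with the paths into and out of it, computes

$$w\operatorname{ReLU}\Big(a-2\sum_iw_i\operatorname{ReLU}(a-\tilde v_i)\Big).$$

Here $w$ and the $w_i$ are $1+O(\eta)$, and $\tilde v_i$ is the test $v_i$ with each coefficient multiplied by $1+O(\eta)$. None of these factors depends on time, and we may assume that all lie in $[\frac12,2]$.

The value always lies in $[0,wa]$. It equals $wa$ if all $\tilde v_i\ge a$, and we then call the switch *open*. It equals zero if some $\tilde v_i\le0$, and we then call it *closed*.

### C.2 Schedule and logarithmic codes

Write $f=\chi\circ\zeta$, where $\zeta:[0,1]^d\to[0,1]^d$ is continuous and $\chi:[0,1]^d\to[0,1]$ is 1-Lipschitz. If $f$ is 1-Lipschitz, take $\zeta=\mathrm{id}$ and $\chi=f$. Otherwise take $\zeta=(f,\dots,f)$, and let $\chi$ be the first coordinate.

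Set $K=\lfloor1/(200\eta)\rfloor$. By uniform continuity, we can choose $\delta\in(0,1]$ and, for each $j\le d$, a finite cover of the cube by boxes $\prod_i[\ell_i,\ell_i']\subseteq[0,1]^d$, such that

$$|\zeta_j(q)-\zeta_j(\ell)|\le3/K\quad\text{whenever }q\text{ is within }2\delta\text{ of the box}. \tag{5}$$

Let $M$ be the total number of boxes in the $d$ covers. For $\zeta=\mathrm{id}$, slabs of width $1/K$ give $M=dK$ and $\delta=1/K$.

Let $T_1$ be the least even integer with $\eta T_1\ge1$ and $8M(3/4)^{20\eta T_1}\le\delta$. Define

$$k_b=\lceil20\eta T_b\rceil,\qquad T_{b+1}=T_b+2k_b,\qquad N_1=T_{M+1}.$$

Since $k_b\le21\eta T_b$, we have $N_1\le T_1e^{42\eta M}$. Let $G\ge100$ be the least even integer for which $S=KG$ satisfies

$$N_1+(K+1)^d\le S\le2^{G/2}.$$

The prompt has length $N=11S=O(N_1+K^d+K\log K)$. For $\zeta=\mathrm{id}$ we have $N_1=O(\eta^{-1}\log(1/\eta))$, which gives the claimed length.

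The codes for $V^j$ and $W$ are, respectively,

$$\alpha(y)=2^{Gy-5S},\qquad\beta(y)=2^{Gy-7S}.$$

We call $y$ the *level* of the coded value. Over at most $2S$ steps, a register of nominal rate one drifts by a factor between $2^{-4\eta S}$ and $2^{4\eta S}$. This changes its level by at most $1/50$. Also, the level of a sum of at most $S$ non-negative terms exceeds that of the largest term by at most $1/2$. Together these give the following fact.

**(∗)** Suppose that the switch feeding $V^j$ or $W$ is used only up to time $S$, and is open at least once. Suppose that its control has level within $\Delta$ of $y$ whenever its output is non-zero. Then, from its last use until time $2S$, the register has level within $\Delta+1$ of $y$.

### C.3 Locating the query

Let $\lambda$ and $w$ be the perturbed rate and input weight of $U^{i,\pm}$. Then

$$U^{i,\pm}_t=w\lambda^t\Big(q_i+\sum_{s=1}^tx^i_s\lambda^{-s}\Big). \tag{6}$$

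In the window $(T_b,T_{b+1}]$, apply Lemma 1 to $x=\lambda^{-2}$, with $\bar x=4/(1-\eta)^2$, $u=4\eta$ and $k=k_b$. There are two pulses:

- With $J=T_b/2+1$, sending $\pi_j$ at time $T_b+2+2j$ adds approximately $1$ to the bracket in (6).
- With $J=(T_b+1)/2$, sending $\pi_j$ at time $T_b+1+2j$ adds approximately $\operatorname{sign}\lambda$.

Each has error at most $e^{8\eta T_b}2^{-k_b}\le(3/4)^{k_b}$. Linear combinations of the two shift the brackets of $U^{i,+}$ and $U^{i,-}$ independently.

For the $b$-th box, move these brackets from their previous targets to $q_i-\ell_i+\delta$ and $q_i-\ell_i'-\delta$, respectively. This needs coefficients of size at most $2$. The error accumulated over all windows is at most $4M(3/4)^{20\eta T_1}\le\delta/2$. The tokens have size at most $2\cdot2^{-T_b/2}4^{k_b}\le1$.

If the box belongs to the $j$-th cover, set $a^j=\alpha(K\zeta_j(\ell))$ at the even time $T_{b+1}$. If $q$ lies in the box, every perturbed test is at least $3^{-S}\delta/4$. The choice of $T_1$ gives $\delta\ge8\cdot2^{-S}$, so the tests exceed $2^{-4S}=\alpha(K)$ and the switch is open. If $q$ is more than $2\delta$ from the box, some test is negative and the switch is closed.

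By (5) and (∗), the level of $V^j$ is within $4$ of $K\zeta_j(q)$ from time $N_1$ to time $2S$.

### C.4 Looking up the answer

After time $N_1$, use one token for each $v\in\{0,\dots,K\}^d$, with

$$\theta^{j,\pm}=\alpha(v_j\pm6),\qquad c=\beta(K\chi(v/K)).$$

If $\|v-K\zeta(q)\|\le1$, all perturbed tests are at least $\alpha(-6)\ge\beta(K)$, so the switch is open. If $\|v-K\zeta(q)\|\ge11$, it is closed. Since $\chi$ is 1-Lipschitz, (∗) gives

$$W_S=\beta(y),\qquad|y-Kf(q)|\le12.$$

The level of $W$ then stays within $1/50$ of $y$ until time $2S$.

### C.5 Decoding the answer

For each $v=1,\dots,K$, apply Lemma 1 with

$$J=10S-vG,\qquad k=G,\qquad\bar x=4(1+\eta),\qquad u=2\eta .$$

At time $N-J-j$, for $0\le j<G$, set $\theta=\beta(v)$ and $h^e=3|\pi_j|/K$, where $e=v\bmod3$. These $K$ windows partition $(S,2S]$. Since $J\ge9S$, we have $h^e\le2^{-9S}4^G\le\beta(0)$.

If $y\le v-\frac14$, the switch is closed throughout window $v$. If $y\ge v+\frac14$, the perturbed test is at least $\beta(v)$, so the switch is open throughout. In the latter case, let $-x$ be the perturbed rate of $Y^e$. Since $J$ is even and the $\pi_j$ alternate in sign, the window contributes

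$$\frac{3w}K\sum_j|\pi_j|(-x)^{J+j}=\frac{3w}Kx^J\Pi(x)=\frac3K\big(1+O(\eta)\big)$$

to $Y^e_N$. Here the pulse error is at most $e^{40\eta S}2^{-G}\le2^{-G/2}\le1/K$.

At most one integer $v$ satisfies $|y-v|<\frac14$. Hence, for at least two values of $e$,

$$Y^e_N=\big(1+O(\eta)\big)\frac3K\,\#\{1\le v\le K:\ v\equiv e\ (\mathrm{mod}\ 3),\ v<y\}=f(q)+O(\eta).$$

These values lie in $[0,2]$. The perturbed clip takes values in $[0,3]$ for every input, and is within $O(\eta)$ of the identity on $[0,2]$. The median is computed by a fixed ReLU network, whose output on $[0,3]^3$ changes by $O(\eta)$ under perturbation. The median of three numbers lies between any two of them, so the output is $f(q)+O(\eta)$. ∎

## D Error Bound for the Gated Linear RNN

We prove Theorem 3. Implied constants depend only on $d$ and $\eta$, and $n$ is sufficiently large in terms of these. Classes are residue classes modulo $m$. Unspecified token entries are zero. We first allow large values of $a$, $c$ and $h$, and rescale them in D.6.

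### D.1 Compiling and perturbing the listing

A ring has coordinates

$$s^1_t=Rs^m_{t-1}+\text{input},\qquad s^j_t=Rs^{j-1}_{t-1}\quad(2\le j\le m).$$

Its first coordinate obeys the recurrence in Listing 2. Its second coordinate is $R$ times the previous value of the first.

Each output of a gated layer can be the product of an input coordinate or $1$, selected by an affine $\gamma$, with a state coordinate or $1$, selected by an affine $\phi$. In the layer holding $V$, the map $\phi$ instead returns the ReLUs of the states, and constants. A state with $A=0$ copies an input, which lets us multiply two inputs.

Binary trees of products and repeated squaring therefore implement Listing 2 with width $O(d)$ and depth $O(\log(2dr))$. Every unit of every $\gamma$ and $\phi$ has exactly one non-zero parameter.

Our prompts will satisfy

$$N\equiv-1,\qquad c_t=0\text{ if }t\equiv-1,\qquad x^0_t=0\text{ if }t\not\equiv-1,\qquad h_t=0\text{ if }t\equiv0,-1. \tag{7}$$

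Now perturb the model. The rate of a ring becomes the geometric mean of its $m$ weights. Thus every rate lies within a factor $[1-\eta,1+\eta]$ of its nominal value.

Compare the perturbed model with Listing 2 run at these new rates. We claim that each signal equals its counterpart times a fixed monomial in the perturbation factors. This property is preserved by copying, products, ReLU, and registers or rings with a single input.

The only exception is $W$, which has two inputs. By (7), they feed disjoint classes, and different classes do not interact. Hence $W$ carries one monomial on class $-1$ and another on the remaining classes. The register $Y$ reads only the remaining classes, and the final power at time $N$ reads only class $-1$.

Consequently, $\tilde g(q;p)$ is a fixed monomial $\kappa(\tilde g)$ times the output of Listing 2 at the perturbed rates. It remains to analyse the listing uniformly over these rates. Put

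$$\lambda=\prod_i\lambda_i^2,\qquad\nu=\prod_{i,\pm}\nu_{i,\pm}.$$

Fix a compact interval $Z\subset(0,\infty)$ containing all possible values of $1/\lambda_i$, $\lambda_i/\nu_{i,\pm}$, $\nu/\rho$ and $\tau/\rho^2$. Let $C_0$ be given by Lemma 2.

### D.2 Splitting the target into separated pieces

For $v\in\mathbb Z^d$, let $H_v(q)=\prod_i(1-|nq_i-v_i|)_+$. These functions form a partition of unity. The interpolant

$$f_n=\sum_{v\in\{0,\dots,n\}^d}f(v/n)H_v$$

is within $\omega_f(1/n)$ of $f$ on the cube.

Give each node $v\in\{0,\dots,n\}^d$ the least colour $k\in\{0,\dots,d\}$ such that no coordinate of $v$ lies in $\{3k,3k+1,3k+2\}+3(d+1)\mathbb Z$. Such a colour exists, because each coordinate excludes only one.

The integers allowed for colour $k$ form runs of length $3d$. A *cluster* is the set of nodes of colour $k$ in one product of such runs, provided this set is non-empty. Each cluster has at most $(3d)^d$ nodes, and distinct clusters of the same colour are at distance at least $4$.

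List all clusters as $Q_1,\dots,Q_K$, where $K=\Theta(n^d)$. Define

$$F_j=\sum_{v\in Q_j}f(v/n)H_v,\qquad G_j=\sum_{v\in\mathbb Z^d:\ \operatorname{dist}(v,Q_j)\le1}H_v .$$

Both take values in $[0,1]$, and $\sum_jF_j=f_n$. Moreover $F_jG_j=F_j$, because $H_vH_{v'}=0$ whenever $\|v-v'\|\ge2$.

The *atom* of a box $\prod_i[\ell_i,\ell'_i]$ is

$$\psi(q)=\prod_i(q_i-\ell_i)_+(\ell_i'-q_i)_+ .$$

We have the identity

$$(1-|y|)_+=(y+1)_+(1-y)_+-(y+1)_+(-y)_+-y_+(1-y)_+ .$$

It expresses $H_v$ as a combination of $3^d$ atoms with coefficients $\pm n^{2d}$, whose boxes lie in the support of $H_v$.

Thus each $F_j$ and $G_j$ is a combination of $M=(27d)^d$ atoms with coefficients of size at most $n^{2d}$. We repeat an atom with coefficient zero if necessary. All boxes lie in $[-2,3]^d$. Those of $F_j$ lie within distance $1/n$ of $Q_j/n$, and those of $G_j$ within distance $2/n$.

### D.3 Storing the query and a reference

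Set

$$T=\lceil(3d+1)\log_2n\rceil,\qquad\delta=2^{-T},\qquad P=mC_0^{2M}T,\qquad N=(2K+2)P-1 .$$

Then $N=O(n^d\log n)$. For $0\le b\le2K+1$, *block* $b$ consists of the times $bP+t$ with $0\le t<P$.

In the local time $t$, each block contains the windows $I_l=[C_0^lT,C_0^{l+1}T)$ for $0\le l<2M$. For every window and class, Lemma 2 supplies a pulse with error at most $\delta$ and entries of size $n^{O(1)}$.

Let $\beta=C_0^{-T}$. In block $0$, send $x^i_t=\beta\sigma_t$ for $1\le i\le d$, where $\sigma$ is the pulse in $I_0$ on class $1$. These entries lie in $[-1,1]$. For all $t\ge P$,

$$U^i_t=\begin{cases}\lambda_i^tq_i,&t\equiv0,\\ \lambda_i^t\beta(1+e_i),&t\equiv1,\end{cases} \tag{8}$$

where $e_i=\sum_s\sigma_s\lambda_i^{-s}-1$ does not depend on $t$, and $|e_i|\le\delta$.

### D.4 Writing one piece in one block

Fix a block $1\le b\le2K$, a class other than $-1$, and a piece $F=\sum_{l=1}^M\alpha_l\psi_l$ from D.2. For $-1\le t<P$, define

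$$\hat V^{i,\pm}_t=\frac{V^{i,\pm}_{bP+t}}{\lambda_i^{bP}\,\nu_{i,\pm}^{\,t}} .$$

This quantity changes only when $a^{i,\pm}$ is non-zero. By (8), its increment is $a^{i,\pm}_{bP+t}(\lambda_i/\nu_{i,\pm})^t$, multiplied by $q_i$ on class $0$ and by $\beta(1+e_i)$ on class $1$. Hence:

- sending $\pm\sigma$ on class $0$ adds $\pm q_i+O(\delta)$;
- sending $y\sigma/\beta$ on class $1$ adds $y(1+O(\delta))$.

Use both kinds of pulse in $I_0$ to add $q_i-\ell_i$ to $\hat V^{i,+}$ and $\ell'_i-q_i$ to $\hat V^{i,-}$, where $\ell,\ell'$ describe the box of $\psi_1$. For $l\ge2$, use the second kind in $I_{2l-2}$ to shift the endpoints to those of $\psi_l$.

Provided that $|\hat V_{-1}^{i,\pm}|\le4\delta$, we have throughout $I_{2l-1}$

$$\hat V^{i,+}_t=q_i-\ell_i+O(\delta),\qquad\hat V^{i,-}_t=\ell_i'-q_i+O(\delta), \tag{9}$$

with the endpoints of $\psi_l$. These values, including their errors, are *constant in $t$* within the window.

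The proviso holds by induction over blocks. It is trivial for $b=1$. By (9), a block ends with $|\hat V^{i,\pm}|\le3+O(\delta)\le4$. Passing to the normalisation of the next block multiplies this value by $(\nu_{i,\pm}/\lambda_i)^P$. By (2), this factor is at most $2^{-P}\le\delta$.

Throughout $I_{2l-1}$, the product of ReLUs in Listing 2 therefore equals $\lambda^{bP}\nu^t\tilde\psi_l$, where $\tilde\psi_l=\psi_l(q)+O(\delta)$ does not depend on $t$. Furthermore, $\tilde\psi_l$ is *exactly zero* unless $q$ is within $O(\delta)$ of the box of $\psi_l$.

In that window, send $c_{bP+t}=\alpha_l\sigma^{(l)}_t$, where $\sigma^{(l)}$ is the pulse on the chosen class. Let $\xi=(\lambda/\rho)^P$. At any time $t'$ in this class after the block, the contribution of the block to $W_{t'}$ is

$$\rho^{t'}\xi^b\tilde F,\qquad\text{where}\quad\tilde F=\sum_l\alpha_l\tilde\psi_l\sum_t\sigma^{(l)}_t(\nu/\rho)^t=F(q)+O(n^{2d}\delta). \tag{10}$$

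### D.5 Multiplying the forward and reverse passes

If $Q_j$ has colour $k$, write $F_j$ on class $2k$ in block $j$, and write $G_j$ on class $2k+1$ in block $2K+1-j$.

By the exact vanishing in D.4, $\tilde F_j\ne0$ implies $\operatorname{dist}(nq,Q_j)\le1+O(n\delta)$. Likewise, $\tilde G_{j'}\ne0$ implies $\operatorname{dist}(nq,Q_{j'})\le2+O(n\delta)$. Distinct clusters of one colour are at distance at least $4$, so for such clusters $\tilde F_j\tilde G_{j'}=0$ exactly.

Put $N_1=(2K+1)P$. For $t>N_1$ with $t\equiv2k+1$, equation (10) now gives the cancellation in (3):

$$W_{t-1}W_t=\rho^{2t-1}\xi^{2K+1}\Phi_k,\qquad\Phi_k=\sum_{j:\ Q_j\text{ has colour }k}\tilde F_j\tilde G_j .$$

Since $F_jG_j=F_j$ and $Kn^{2d}\delta=O(1/n)$, we have $\Phi_k=O(1)$ and $\sum_k\Phi_k=f_n(q)+O(1/n)$.

In the last block, set $h_{N-s}=\sum_{k=0}^d\sigma^{[k]}_s$, where $\sigma^{[k]}$ is the pulse in $I_0$ on the class of $N-2k-1$. Then

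$$\begin{aligned}
Y_N&=\rho^{2N-1}\xi^{2K+1}\sum_k\Phi_k\sum_s\sigma^{[k]}_s(\tau/\rho^2)^s\\
&=\rho^{E_0}\prod_{i=1}^d\lambda_i^{E_i}\cdot\big(f_n(q)+O(1/n)\big),
\end{aligned} \tag{11}$$

where $E_0=2N-1-N_1=N+P-2$ and $E_i=2N_1$ for $i\ge1$. All these exponents lie in $[N+1,2(N+1)]$.

### D.6 Removing the common factor and bounding the tokens

Class $-1$ is still unused in every ring. Write $\lambda_0=\rho$ and $k_0=(N+1)/m$. For each $i=0,\dots,d$, apply Lemma 1 with

$$J=\frac{E_i}{mr}\in\Big[\frac{k_0}r,\frac{2k_0}r\Big],\qquad k=k_0,\qquad\bar x=\big((1+\eta)R\big)^m,\qquad u=1-\Lambda^{-m}.$$

Send $x^i_{N-mj}=\pi_j$ for $0\le j<k_0$. The earliest of these times is $m-1\ge1$. At time $N$, the corresponding ring holds $\Pi(\lambda_i^m)$.

By (2), the entries satisfy $|\pi_j|\le8^{-k_0}4^{k_0}=2^{-k_0}$. The pulse error is at most $(4^{1/r}\sqrt u)^{k_0}$, which is $O(1/n)$ because $k_0\ge K=\Omega(n)$. Therefore

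$$\Big(W_N\prod_{i=1}^dU^i_N\Big)^r=\prod_{i=0}^d\lambda_i^{-E_i}\cdot\big(1+O(1/n)\big).$$

Together with (11), this shows that the listing outputs $f_n(q)+O(1/n)$.

Finally, let $L=n^{O(1)}$, with $L\ge1$, bound all entries of $a$, $c$ and $h$. Divide these entries by $L$. This divides each $V^{i,\pm}$ by $L$, and divides $W$ outside class $-1$ by $L^{2d+1}$. Hence it divides $Y_N$ by $L^{4d+3}$. Multiplying all entries of $x^0$ by $L^{(4d+3)/r}$ restores the output. For large $n$ this factor is at most $2^{k_0}$, so all tokens now lie in $[-1,1]^D$.

The prompt satisfies (7), and it depends on neither the query nor the perturbation. By D.1,

$$\tilde g(q;p)/\kappa(\tilde g)=f_n(q)+O(1/n)$$

uniformly in both. Since $|f_n-f|\le\omega_f(1/n)$, the theorem follows. ∎

## E Additive Noise on All Parameters

Suppose that every parameter of a (Gated) Linear RNN, including the initial states, may change by a fixed small additive amount. First perturb the state matrices so that they are invertible, and call the result $g'$.

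Let $q'\ne q$ be close to $q$. Working upwards through the layers, shift the initial states so that the states after reading $q$ equal those of $g'$ after reading $q'$. Invertibility makes this possible, and the shifts tend to zero as $q'\to q$. Call this model $g''$.

For $q'$ close enough to $q$, both models are allowed perturbations, and

$$g''(q;p)=g'(q';p)\qquad\text{for every prompt }p.$$

A target with $f(q)=0$ and $f(q')=1$ therefore has error at least $1/2$ in one of them. Nor can both approximate it arbitrarily well up to fixed positive gains, since the same output would have to approach both $0$ and $\kappa(g')$. ∎
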